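\documentclass{amsart}

\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title[Decay rates for the (AHT) differential system]{A short proof of the decay rates for the Arrow--Hurwicz differential system with Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the decay rates obtained by Battahi, Chbani, Niederl\"ander, and Riahi for the Arrow--Hurwicz differential system with a Tikhonov term $\eps(t)z$ in real Hilbert spaces. The proof rests on one observation: if $\eps^{2}+\dot{\eps}\geq0$, then along every solution $z$ the function $\norm{\dot{z}/\eps}^{2}-\norm{z}^{2}$ cannot increase while it is positive. The rates follow by expanding a square. No exponentially weighted energy or Gronwall inequality is involved, and the original hypothesis on $\ddot{\eps}$ is not used. We also recover the strong convergence to the saddle point of least norm and the estimates relative to the viscosity curve. An example shows that our constants are attained.
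\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Given real Hilbert spaces $X$ and $Y$, a convex function $f:X\to\RR$ of class $C^{1}$, a bounded linear operator $A:X\to Y$, and $b\in Y$, we are concerned with the problem
\begin{equation}\tag{P}\label{P}
	\min\,\{f(x):Ax=b\}
\end{equation}
and its Lagrangian $L(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}_{Y}$. Write $S$ for the set of solutions of \eqref{P} and $M$ for the set of Lagrange multipliers. The saddle points of $L$ form the closed convex set $S\times M$ (see Ekeland and T\'emam \cite{ET}), which is also the set of zeros of
\begin{equation*}
	T(x,\lambda)=\big(\nabla f(x)+A^{\ast}\lambda,\ b-Ax\big).
\end{equation*}
Adding a Tikhonov term with a vanishing coefficient $\eps(t)>0$ to the dynamics of Arrow and Hurwicz \cite{AHU} leads, for $z=(x,\lambda)$ and $t\geq t_{0}$, to the differential system
\begin{equation}\tag{AHT}\label{AHT}
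	\dot{z}+T(z)+\eps(t)z=0.
\end{equation}

Battahi et al.~\cite{BCNR} studied \eqref{AHT} when $\eps$ is of class $C^{2}$ and, for all large $t$,
\begin{equation}\label{two}
	\eps^{2}(t)+\dot{\eps}(t)\geq0
	\quad\text{and}\quad
	2\eps(t)\dot{\eps}(t)+\ddot{\eps}(t)\leq0.
\end{equation}
Put $\rho(t)=\int_{t_{0}}^{t}\eps(\tau)\,\dd\tau$. Their main result \cite[Theorem 4.1]{BCNR} states that, for each $\bar{z}=(\bar{x},\bar{\lambda})\in S\times M$, the three quantities
\begin{equation}\label{three}
	\norm{\dot{z}+\eps(z-\bar{z})}^{2},\qquad
	\eps\big(L(x,\bar{\lambda})-L(\bar{x},\lambda)\big),\qquad
	\norm{T(z)-T(\bar{z})}^{2}
\end{equation}
are $\OO(\e^{-2\rho(t)}+\eps^{2}(t))$ as $t\to+\infty$. They deduce the same rate for $\norm{\dot{z}}^{2}$, and the strong convergence of $z(t)$ to $\proj_{S\times M}(0)$.

Once its terms are collected, the energy used in \cite{BCNR} is a multiple of
\begin{equation}\label{old}
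	\e^{2\rho}\big(\norm{\dot{z}}^{2}+\dot{\eps}\norm{z}^{2}\big),
\end{equation}
and the second condition in \eqref{two} serves to make it nonincreasing. The same energy occurs in the conservation law of Suh et al.~\cite[Proposition 3.2]{SPR} for anchored monotone flows. Bo\c{t} and Nguyen \cite[Lemma 2.2]{BN} take a more direct route, differentiating $\e^{2\rho}\norm{\dot{z}}^{2}$ and then estimating the integral of the remainder. Recently, for monotone flows of probability measures on $\RR^{d}$, and for non-integrable $\eps$ with integrable $\dot{\eps}$, Bo\c{t} et al.~\cite[Theorem 2.18]{BDL} bounded the speed by a multiple of
\begin{equation*}
	\e^{-\rho(t)}\Big(1+\int_{t_{0}}^{t}\e^{\rho(\tau)}
	\lvert\eps^{2}(\tau)+\dot{\eps}(\tau)\rvert\,\dd\tau\Big).
\end{equation*}
This is $\OO(\eps(t))$ under the first condition in \eqref{two}. In their setting, therefore, it already follows from that statement that the second condition is dispensable.

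In this work, we replace the weighted energies and integral estimates by a sign argument. With $v=\dot{z}/\eps$, the monotonicity of $T$ along a solution reads
\begin{equation*}
	\frac{\eps}{2}\frac{\dd}{\dd t}\big(\norm{v}^{2}-\norm{z}^{2}\big)
	+(\eps^{2}+\dot{\eps})\ip{v+z}{v}\leq0.
\end{equation*}
The inner product is positive when $\norm{v}>\norm{z}$. Hence $\norm{v}^{2}-\norm{z}^{2}$ is bounded above if $\eps^{2}+\dot{\eps}\geq0$ (Proposition \ref{key}). Expanding a square then shows that the quantities \eqref{three} are $\OO(\eps^{2}(t))$ (Theorem \ref{main}). These two steps are the whole proof. They use neither $\rho$ nor $\ddot{\eps}$, and they need no integration by parts, no Gronwall inequality, and no prior bound on the solution.

The function $\norm{v}^{2}-\norm{z}^{2}$ is not itself new. For $\eps(t)=1/t$ it is the Lyapunov function of Ryu et al.~\cite{RYY}, and in that case our computation reduces to the one in \cite[Theorem 2.4]{BN}. For general $\eps$, its multiple $\norm{T(z)}^{2}+2\eps\ip{T(z)}{z}$ is used by Suh et al.~\cite[Lemma 3.4 and Theorem 7.1]{SPR} to control $\norm{T(z)}$, much as in our second step. They either bound it through \eqref{old} or choose $\eps$ by feedback so that it vanishes. Our contribution is the first step, which bounds this function directly for every prescribed $\eps$ with $\eps^{2}+\dot{\eps}\geq0$.

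For completeness, we also derive the strong convergence and the companion estimates of \cite[Section 4]{BCNR}. We end with an example in which our bounds are attained.

\section{Preliminaries on the saddle operator}\label{sec2}
We equip $X\times Y$ with the product inner product $\ip{\,\cdot\,}{\,\cdot\,}$ and its norm $\norm{\,\cdot\,}$. For $z=(x,\lambda)$ and $\zeta=(\xi,\eta)$, the gradient inequality $f(x)-f(\xi)\leq\ip{\nabla f(x)}{x-\xi}_{X}$ can be rewritten as
\begin{equation}\label{cvx}
	L(x,\eta)-L(\xi,\lambda)\leq\ip{T(z)}{z-\zeta}.
\end{equation}
Exchanging $z$ and $\zeta$ and adding the two inequalities shows that $T$ is monotone:
\begin{equation}\label{mon}
	\ip{T(z)-T(\zeta)}{z-\zeta}\geq0.
\end{equation}
If $\bar{z}=(\bar{x},\bar{\lambda})$ is a saddle point of $L$, then $T(\bar{z})=0$ and
\begin{equation}\label{gap}
	0\leq L(x,\bar{\lambda})-L(\bar{x},\lambda)\leq\ip{T(z)}{z-\bar{z}}.
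\end{equation}

\section{The solutions of the (AHT) differential system}\label{sec3}
The standing assumptions are those of \cite[Section 3]{BCNR}:
\begin{enumerate}
	\item[(A1)] $f$ is convex and of class $C^{1}$;
	\item[(A2)] $\nabla f$ is Lipschitz on every bounded set;
	\item[(A3)] $A$ is a bounded linear operator and $b\in Y$;
	\item[(A4)] $\eps:[t_{0},+\infty[\ \to\ ]0,+\infty[$ is of class $C^{1}$ and tends to $0$ at infinity.
\end{enumerate}
A solution is a $C^{1}$ function $z=(x,\lambda):[t_{0},+\infty[\ \to X\times Y$ that satisfies \eqref{AHT}. We often omit the argument $t$. Of the two conditions \eqref{two} we keep only the first: for some $t_{+}\geq t_{0}$,
\begin{equation}\tag{C}\label{C}
	\eps^{2}(t)+\dot{\eps}(t)\geq0\quad\forall t\geq t_{+}.
\end{equation}

All our rates come from the following estimate.

\begin{proposition}\label{key}
Let $z$ be a solution of \eqref{AHT} and let $\eps$ satisfy \eqref{C}. Then
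\begin{equation}\label{speed}
	\norm{\dot{z}(t)}^{2}\leq\eps^{2}(t)\big(\norm{z(t)}^{2}+K\big)
	\quad\forall t\geq t_{+},
\end{equation}
where $K=\max\,\{0,\ \norm{\dot{z}(t_{+})}^{2}/\eps^{2}(t_{+})-\norm{z(t_{+})}^{2}\}$.
\end{proposition}

\begin{proof}
Put $v=\dot{z}/\eps$ and $F=\norm{v}^{2}-\norm{z}^{2}$. The system \eqref{AHT} becomes $\eps(v+z)=-T(z)$. In particular, $v$ is Lipschitz on compact intervals by (A2), and so is differentiable almost everywhere (Lemma \ref{ae}). Apply \eqref{mon} to $z(t+h)$ and $z(t)$, divide by $h^{2}\eps(t)$, and let $h\to0$. Since $\dot{z}=\eps v$, we get, almost everywhere,
\begin{equation}\label{line}
\begin{split}
	0\geq\Big\langle\frac{\dd}{\dd t}\big(\eps(v+z)\big),v\Big\rangle
	&=\eps\ip{\dot{v}}{v}+\eps^{2}\norm{v}^{2}+\dot{\eps}\ip{v+z}{v}\\
	&=\frac{\eps}{2}\dot{F}+(\eps^{2}+\dot{\eps})\ip{v+z}{v}.
\end{split}
\end{equation}
Where $F>0$, we have $\ip{v+z}{v}\geq\norm{v}(\norm{v}-\norm{z})>0$. By \eqref{C}, therefore, $\dot{F}(t)\leq0$ for almost every $t\geq t_{+}$ with $F(t)>0$. Hence $F\leq\max\,\{0,F(t_{+})\}=K$ on $[t_{+},+\infty[$ (Lemma \ref{barrier}).
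\end{proof}

We next recover the strong convergence result \cite[Proposition 3.8]{BCNR}. Given \eqref{speed}, the argument is the standard one; see Cominetti et al.~\cite{CPS} and Bo\c{t} and Nguyen \cite[Proposition 2.3]{BN}. It is not needed for Theorem \ref{main}.

\begin{proposition}\label{strong}
Let $S\times M\neq\emptyset$, let $z$ be a solution of \eqref{AHT}, and let $\eps$ satisfy \eqref{C}. Then $z$ is bounded, and $z(t)\to\proj_{S\times M}(0)$ strongly as $t\to+\infty$.
\end{proposition}

\begin{proof}
Put $z^{\ast}=\proj_{S\times M}(0)$ and $\phi=\norm{z-z^{\ast}}^{2}$. By \eqref{AHT} and \eqref{gap},
\begin{equation}\label{dist}
	\dot{\phi}\leq-2\eps\ip{z}{z-z^{\ast}}
	=-2\eps\big(\phi+\ip{z^{\ast}}{z-z^{\ast}}\big).
\end{equation}
The right-hand side is negative when $\phi>\norm{z^{\ast}}^{2}$, so $z$ is bounded by Lemma \ref{barrier}. Then \eqref{speed} gives $T(z)=-\dot{z}-\eps z\to0$.

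Suppose that $z(t_{n})\rightharpoonup\hat{z}=(\hat{x},\hat{\lambda})$ weakly, with $t_{n}\to+\infty$. The left-hand side of \eqref{cvx} is convex and continuous in $z$, hence weakly lower semicontinuous, while the right-hand side tends to $0$ along $z(t_{n})$. Thus $L(\hat{x},\eta)\leq L(\xi,\hat{\lambda})$ for all $(\xi,\eta)$. This means that $\hat{z}\in S\times M$, and so $\ip{z^{\ast}}{\hat{z}-z^{\ast}}\geq0$. Since $z$ is bounded, it follows that
\begin{equation*}
	\liminf_{t\to+\infty}\,\ip{z^{\ast}}{z(t)-z^{\ast}}\geq0.
\end{equation*}

Fix $\delta>0$. For large $t$, \eqref{dist} now gives $\dot{\phi}\leq-2\eps(\phi-\delta)$, so $\e^{2\rho}(\phi-\delta)$ is eventually nonincreasing. Condition \eqref{C} says that the derivative of $1/\eps$ is at most $1$. Hence $\eps(t)\geq(t-t_{+}+1/\eps(t_{+}))^{-1}$ for $t\geq t_{+}$, and $\rho(t)\to+\infty$. We conclude that $\limsup_{t\to+\infty}\phi(t)\leq\delta$, with $\delta$ arbitrary.
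\end{proof}

\section{Decay rate estimates}\label{sec4}

\subsection{Estimates relative to the saddle points}
The next result contains \cite[Theorem 4.1]{BCNR}.

\begin{theorem}\label{main}
Let $z=(x,\lambda)$ be a solution of \eqref{AHT} and let $\eps$ satisfy \eqref{C}. Let $\bar{z}=(\bar{x},\bar{\lambda})\in S\times M$ and put $R=(K+\norm{\bar{z}}^{2})^{1/2}$, with $K$ as in Proposition \ref{key}. Then, on $[t_{+},+\infty[$,
\begin{align}
	\norm{\dot{z}+\eps(z-\bar{z})}^{2}
	+2\eps\big(L(x,\bar{\lambda})-L(\bar{x},\lambda)\big)
	&\leq R^{2}\eps^{2},\label{est1}\\
	\norm{T(z)-T(\bar{z})}&\leq(R+\norm{\bar{z}})\,\eps.\label{est2}
\end{align}
In particular, the three nonnegative quantities \eqref{three} are $\OO(\eps^{2}(t))$, and a fortiori $\OO(\e^{-2\rho(t)}+\eps^{2}(t))$, as $t\to+\infty$.
\end{theorem}

\begin{proof}
Expanding the squares gives
\begin{equation}\label{square}
	\norm{T(z)+\eps\bar{z}}^{2}+2\eps\ip{T(z)}{z-\bar{z}}
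	=\norm{T(z)+\eps z}^{2}-\eps^{2}\norm{z}^{2}+\eps^{2}\norm{\bar{z}}^{2}.
\end{equation}
Since $T(z)+\eps z=-\dot{z}$, the right-hand side is at most $R^{2}\eps^{2}$ by \eqref{speed}. Since $T(z)+\eps\bar{z}=-\dot{z}-\eps(z-\bar{z})$, inequality \eqref{gap} yields \eqref{est1}. It also yields $\norm{T(z)+\eps\bar{z}}\leq R\eps$, which implies \eqref{est2} because $T(\bar{z})=0$.
\end{proof}

\begin{remark}
Under \eqref{C} the function $\eps\e^{\rho}$ is nondecreasing on $[t_{+},+\infty[$. Thus $\e^{-\rho}=\OO(\eps)$, and the two rates named in the theorem are in fact the same.
\end{remark}

\begin{remark}
Condition \eqref{C} holds for $\eps(t)=1/t^{p}$, $p\in\ ]0,1]$, with $t_{+}=\max\,\{t_{0},1\}$. It also holds on $[1,+\infty[$ for $\eps(t)=(\sqrt{t}+\frac{1}{2}\sin t)^{-1}$. In the latter case
\begin{equation*}
	t\dot{\eps}(t)=-\tfrac{1}{2}\cos t+o(1),\qquad
	t\big(\eps^{2}(t)+\dot{\eps}(t)\big)=1-\tfrac{1}{2}\cos t+o(1).
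\end{equation*}
So $\dot{\eps}$ is not integrable. Moreover, $\eps^{2}+\dot{\eps}$ is not eventually nonincreasing, that is, the second condition in \eqref{two} fails.
\end{remark}

The other estimates in \cite[Section 4]{BCNR} involve the reverse Lipschitz condition, namely that for some $\alpha>0$,
\begin{equation}\tag{L}\label{L}
	\norm{T(z)-T(\zeta)}^{2}\geq\alpha\norm{z-\zeta}^{2}
	\quad\forall z,\zeta\in X\times Y,
\end{equation}
and the weighted averages
\begin{equation*}
	\mathcal{A}[g](t)=\e^{-\rho(t)}\int_{t_{+}}^{t}\e^{\rho(\tau)}
	\frac{g(\tau)}{\eps(\tau)}\,\dd\tau.
\end{equation*}
What is proved about these averages in \cite{BCNR}, and written there as $\lim\mathcal{A}[g]<+\infty$, is their boundedness. The following corollary covers \cite[Propositions 4.2, 4.3 and Corollary 4.4]{BCNR}, without requiring $\eps$ to be decreasing.

\begin{corollary}\label{vel}
Under the hypotheses of Theorem \ref{main}, $\norm{\dot{z}(t)}^{2}=\OO(\eps^{2}(t))$ and $\mathcal{A}[\norm{\dot{z}}^{2}]$ is bounded on $[t_{+},+\infty[$. If \eqref{L} holds, then $\norm{z(t)-\bar{z}}^{2}=\OO(\eps^{2}(t))$.
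\end{corollary}

\begin{proof}
By Propositions \ref{key} and \ref{strong}, there is a constant $c$ with $\norm{\dot{z}}^{2}\leq c\,\eps^{2}$ on $[t_{+},+\infty[$. As $\eps\e^{\rho}$ is the derivative of $\e^{\rho}$, we obtain $\mathcal{A}[\norm{\dot{z}}^{2}]\leq c$. The last claim follows from \eqref{est2}.
\end{proof}

\subsection{Estimates relative to the viscosity curve}
The viscosity curve $t\mapsto z_{t}$ is defined by $T(z_{t})+\eps(t)z_{t}=0$. The results \cite[Theorem 4.5, Proposition 4.6, and Corollary 4.7]{BCNR} reduce to the velocity estimate. The reduction uses an inequality from the proof of \cite[Proposition 4.6]{BCNR}, which we rederive.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, the function
\begin{equation*}
	g(t)=\norm{\dot{z}(t)+\eps(t)(z(t)-z_{t})}^{2}=\norm{T(z(t))-T(z_{t})}^{2}
\end{equation*}
is $\OO(\eps^{2}(t))$, and $\mathcal{A}[g]$ is bounded on $[t_{+},+\infty[$. If \eqref{L} holds, then $\norm{z(t)-z_{t}}^{2}=\OO(\eps^{2}(t))$.
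\end{corollary}

\begin{proof}
We have $-\dot{z}=\big(T(z)-T(z_{t})\big)+\eps(z-z_{t})$, so the two expressions for $g$ agree. By \eqref{mon}, the two summands have a nonnegative inner product. Hence $g\leq\norm{\dot{z}}^{2}$, and Corollary \ref{vel} applies. Under \eqref{L}, moreover, $\alpha\norm{z-z_{t}}^{2}\leq g$.
\end{proof}

\section{An explicit example}\label{sec5}
The problem treated numerically in \cite[Section 5]{BCNR} shows that the constants in Theorem \ref{main} cannot be lowered. It also explains the role of \eqref{C}.

\begin{example}
Let $X=Y=\RR$ and $L(x,\lambda)=\lambda(x-1)$. Then $T(x,\lambda)=(\lambda,1-x)$, the only saddle point is $\bar{z}=(1,0)$, and \eqref{mon} and \eqref{gap} hold with equality.

\textbf{The case $\eps(t)=1/t$.} For $t_{+}=t_{0}>0$, the function
\begin{equation*}
	z(t)=\Big(1-\frac{\sin t}{t},\ \frac{\cos t-1}{t}\Big)
\end{equation*}
solves \eqref{AHT}, and $T(z)+\eps\bar{z}=(\cos t,\sin t)/t$. By \eqref{square} we have $\norm{\dot{z}}=\eps\norm{z}$, so $K=0$ and $R=1$. Thus \eqref{speed} and \eqref{est1} are equalities at all times, and \eqref{est2} is an equality at the odd multiples of $\pi$.

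\textbf{The case in which \eqref{C} fails.} Suppose that $\eps^{2}(t_{1})+\dot{\eps}(t_{1})<0$, and take the solution with $z(t_{1})=(1,-2\eps(t_{1}))$. In the notation of the proof of Proposition \ref{key}, $v(t_{1})=(1,2\eps(t_{1}))$, so that $F=0$ and $\ip{v+z}{v}=2$ at $t_{1}$. Here \eqref{line} is an equality at every time, whence $\dot{F}(t_{1})>0$. The inequality $\norm{\dot{z}}\leq\eps\norm{z}$ therefore holds at $t_{1}$ and fails just afterwards. Together with Proposition \ref{key}, this shows that \eqref{C} is exactly the condition under which that inequality, once true at some time $t\geq t_{+}$, always remains true.
\end{example}

\section*{Appendix}
\renewcommand{\thetheorem}{A.\arabic{theorem}}\setcounter{theorem}{0}
Two classical facts about Lipschitz functions were used above.

\begin{lemma}\label{barrier}
Let $g:[a,+\infty[\ \to\RR$ be Lipschitz on compact intervals and let $c\in\RR$. If $\dot{g}(t)\leq0$ for almost every $t$ with $g(t)>c$, then $g\leq\max\,\{c,g(a)\}$.
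\end{lemma}

\begin{proof}
Put $k=\max\,\{c,g(a)\}$ and suppose that $g(t)>k$. Let $s$ be the last time in $[a,t]$ with $g(s)\leq k$. Then $\dot{g}\leq0$ almost everywhere on $]s,t]$, so $g(t)\leq g(s)\leq k$, a contradiction.
\end{proof}

The second fact can be found in the appendix of Br\'ezis \cite{B}. It is equally needed to differentiate the energy \eqref{old}.

\begin{lemma}\label{ae}
A Lipschitz function from a compact interval into a real Hilbert space is differentiable almost everywhere.
\end{lemma}

\end{document}
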